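\documentclass[11pt]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\title{\bfseries Activated Fractional Laplace Layers:\\
The Least Stable Memory, an Exact Inhibition Window,\\
and a Sharp Law for Fractional Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

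\begin{document}
\maketitle

\begin{abstract}
A linear mode of a fractional Laplace neural operator is stable whenever its
signed branching ratio $b$ is below one, however strong the inhibition. We
determine how much of this certificate survives when an activation is placed
inside the memory loop. Stability here means that the input--response map is
Lipschitz in the supremum norm on the whole half-line. For every network and
every Lipschitz activation, we prove that among completely monotone kernels
of given mass, shared by all nodes, the Lipschitz constant is largest for the
exponential whose rate equals the damping rate. For a scalar mode with ReLU,
softplus or $\tanh$ activation, stability for all such kernels therefore holds
exactly when $-\kappa_*<b<1$, where $\kappa_*=16.847\ldots$ is defined by
$\int_0^{\sqrt{\kappa_*}}\log(1+x^2)\,dx=2\pi$. The circle criterion
certifies only $-8<b<1$. That smaller interval is the exact spectral window
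for the class of all symmetric networks with firmly nonexpansive vector
activations. Finally, for a scalar mode whose memory is one fractional atom of
order $\alpha$, the inhibition threshold at the worst tempering is asymptotic to
\[
\frac{\pi e}{2}\,\frac{2^{1/(1-\alpha)}}{1-\alpha}\,\log\frac1{1-\alpha}
\qquad(\alpha\uparrow1),
\]
whereas the circle criterion gives order $(1-\alpha)^{-2}$. Adding one
positive pole to any atom can bring its threshold arbitrarily close to
$\kappa_*$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A stability certificate for a learned operator restricts the weights so that
the operator behaves well on every time horizon. The fractional Laplace neural
operator (fLNO) of \citet{herrera2026flno} has an exact certificate. Its
memory is a tempered fractional atom plus finitely many positive poles, and
its modal gains may range over a whole half-line
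\citep[Theorem~5.1]{herrera2026flno}. That theory is linear, and the paper
closes by naming nonlinear and saturating hereditary operators as the next
setting. We ask how far the certificate extends in that direction.

Our starting point is the fLNO intensity equation with an activation $\phi$
in the feedback loop,
\begin{equation}
\label{eq:model}
\lambda'(t)=-c_\lambda\lambda(t)
+A\int_0^t g(t-s)\,\phi\big(x(s)+\lambda(s)\big)\,ds+f(t),
\qquad \lambda(t)\in\R^n .
\end{equation}
Here $x$ is the upstream state, $f$ is a forcing, and $g$ is a completely
monotone kernel of finite mass $G$. When $\phi$ is the identity, a mode with
real gain $a$ is stable if $b=aG/c_\lambda<1$. When there is no memory, the
same one-sided condition suffices for symmetric $A$ and coordinatewise
activations with slopes in $[0,1]$ \citep{centorrino2023}. When memory and
activation are both present, it fails. The input can switch the slope of
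$\phi$ on and off and pump an oscillation, although every frozen slope gives a
stable equation. Locating the true boundary is a problem of absolute stability
for an infinite-dimensional system with a time-varying gain. Frequency
criteria give only sufficient conditions for it.

Two ideas lead to exact answers. First, the symbols $\xi+c_\lambda$ and
$1/\widehat g(\xi)$ are complete Bernstein functions, and so is their
geometric mean. Damping followed by memory is thus equivalent to two
\emph{identical} stages. Two identical stages can be run on one random clock,
and this writes the hereditary equation as an average of second-order
differential equations. Second, for a fractional atom of order close to one,
a nearly extremal trajectory must reverse sign many times. The amplification
it can collect is bounded by a logarithmic energy of the reversal times, and
that energy obeys a sharp inequality.

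\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=1.05cm,itemsep=2pt]
\item \textbf{The least stable memory} (Theorem~\ref{thm:comparison}). For
any $A$ and any Lipschitz $\phi$, the time-uniform Lipschitz constant of
\eqref{eq:model} is maximized, among completely monotone kernels of mass $G$,
by $Gc_\lambda e^{-c_\lambda t}$. No constant factor is lost.
\item \textbf{An exact scalar certificate} (Theorem~\ref{thm:window}). For one
mode and an activation whose slopes span $[0,1]$, the window valid for all
kernels is $(-\kappa_*,1)$. The constant $\kappa_*$ cannot be increased even
within the fLNO kernel class, and no completely monotone kernel retains the
whole half-line.
\item \textbf{An exact network certificate} (Theorem~\ref{thm:network}). For
the class of symmetric excitations and firmly nonexpansive activations, the
corresponding spectral window is $(-8,1)$. At a fixed margin the Lipschitz
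bound depends on neither the graph size nor the kernel.
\item \textbf{A sharp law for fractional atoms} (Theorem~\ref{thm:atom}). We
find the scalar threshold of a pure atom at its worst tempering, including the
leading constant, as $\alpha\uparrow1$. It exceeds the circle bound by a
factor exponential in $1/(1-\alpha)$.
\end{enumerate}

\subsection{Related work}

\emph{Certificates with memory or activation.} The linear thresholds are in
\citep{herrera2026flno,herrera2026switch}. The second of these papers also
studies amplification under regime switching, caused there by non-normality.
The mechanism considered here is already present in one mode. The contraction
condition of \citet{bremaud1996} for nonlinear Hawkes processes corresponds to
$|b|<1$. Memoryless symmetric networks are treated by
\citet{centorrino2023}.

\emph{Absolute stability.} The circle criterion
\citep{sandberg1964,zames1966} is the standard test for a general kernel with
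a time-varying gain. It gives $-8<b<1$, which is the best kernel-independent
window that we know of in earlier work. Its conservatism in general has been
studied by \citet{rump2001}. For second-order differential equations, exact
thresholds follow from Pyatnitskii's method of the most destabilizing
switching law; see \citet{margaliot2003}. The calculation of $\kappa_*$ for
one exponential kernel is an instance of that method. What is new is that the
same number governs all completely monotone kernels.

\emph{Extremal kernels and delays.} With constant coefficients, extremal
distributed delays can be found from the characteristic equation
\citep{bernard2009}. Equal time constants are likewise extremal in the secant
criterion for cyclic feedback \citep{sontag2006}.
Theorem~\ref{thm:comparison} is a statement of this kind for the exact
Lipschitz constant of a nonlinear operator. Our proof of
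Theorem~\ref{thm:atom} begins by looking backward from a maximum of the
solution, as in the $3/2$-type theorems for delay equations
\citep{yorke1970,krisztin1991}. We know of no earlier determination of the
asymptotics in that theorem.

\emph{Subordination.} \citet{kolokoltsov2017} represents nonautonomous
equations with one generalized Caputo derivative of order at most one as
averages over the paths of a subordinator. We borrow this idea. The loop in
\eqref{eq:model} has order above one and two different stages, and the
geometric mean is what makes such a representation available. The facts that
we use about Bernstein functions are classical \citep{ssv2012}.

\subsection{Notation and organization}

We choose the unit of time so that $c_\lambda=1$, normalize $g$ to mass one,
and absorb the mass into $B=AG/c_\lambda$, written $b$ when $n=1$. Let $\cM$
be the set of completely monotone probability densities on $(0,\infty)$, and let
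\[
\gamma_\nu(t)=t^{\nu-1}e^{-t}/\Gamma(\nu),\qquad
\widehat\gamma_\nu(\xi)=(1+\xi)^{-\nu}.
\]
For $0<\alpha<1$ and $\theta>0$, the normalized atom
$g_{\alpha,\theta}\in\cM$ has Laplace transform $(1+\xi/\theta)^{\alpha-1}$.
The norm $|\cdot|$ is Euclidean, and $\|h\|_\infty=\sup_{t\ge0}|h(t)|$.
Section~\ref{sec:layer} defines the layer.
Sections~\ref{sec:comparison}--\ref{sec:atom} contain the results, and
Section~\ref{sec:discussion} describes their limits. Two proofs are deferred
to the appendices.

\section{The activated layer}
\label{sec:layer}

Put $y=x+\lambda$ and $h=x+e^{-t}\lambda(0)+\gamma_1*f$. Then
\eqref{eq:model} becomes
\begin{equation}
\label{eq:layer}
y=h+K_g*B\phi(y),\qquad K_g=\gamma_1*g .
\end{equation}
Every bounded Lipschitz function $h$ arises in this way from an initial value
and a bounded forcing.

\begin{definition}[Activated layer]
Let $g\in\cM$, let $B\in\R^{n\times n}$, and let $\phi:\R^n\to\R^n$ be
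Lipschitz. The \emph{activated layer} $\cN_g$ sends a bounded Lipschitz input
$h$ to the unique continuous solution of \eqref{eq:layer}. It is
\emph{stable} if
\[
\Lip\cN_g:=\sup_{h\ne\tilde h}
\frac{\|\cN_gh-\cN_g\tilde h\|_\infty}{\|h-\tilde h\|_\infty}<\infty .
\]
We write $\cD_\phi$ for the closed convex hull of the Jacobians of $\phi$ at
its points of differentiability. For scalar ReLU, softplus and $\tanh$, it is
$[0,1]$.
\end{definition}

\begin{definition}[Switching gain and inhibition threshold]
Let $K$ be a probability density on $(0,\infty)$ and $\cQ$ a compact set of
matrices. For Borel functions $Q:[0,\infty)\to\cQ$ and $h$ with $|h|\le1$,
let $y$ be the locally bounded solution of
\begin{equation}
\label{eq:linear}
y=h+K*(Qy).
\end{equation}
The \emph{switching gain} $\cL(K,\cQ)$ is the supremum of $|y(t)|$ over $t$,
$Q$ and $h$. In dimension one, the \emph{inhibition threshold} is
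$\kappa(K)=\sup\{k\ge0:\cL(K,[-k,0])<\infty\}$.
\end{definition}

Extend $h$ by zero, and $Q$ by a fixed element of $\cQ$, to negative times.
Let $0=X_0<X_1<\cdots$ be a random walk with step density $K$. The Neumann
series of \eqref{eq:linear} is
\begin{equation}
\label{eq:series}
y(t)=\sum_{k\ge0}\E\big[Q(t-X_1)\cdots Q(t-X_k)\,h(t-X_k)\big].
\end{equation}
It converges absolutely, uniformly in $Q$ and $h$ and locally uniformly in
$t$, because $\mathbb P(X_k\le t)\le e^{\xi t}\widehat K(\xi)^k$ and
$\widehat K(\xi)\to0$ as $\xi\to\infty$.

\begin{lemma}[Inputs realize every switching law]
\label{lem:switch}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.85cm]
\item $\Lip\cN_g=\cL(K_g,B\cD_\phi)$.
\item If $y=K*(Qy)$ has a bounded nonzero solution on all of $\R$ for some
Borel $Q:\R\to\cQ$, then $\cL(K,\cQ)=\infty$.
\item Let $u:\R\to\R$ be bounded, Borel and nonzero, and put $y=-K*u$. If
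$y\neq0$ and $0<u/y\le k$ wherever $u\ne0$, then $\kappa(K)\le k$.
\end{enumerate}
\end{lemma}

The proof uses standard arguments and is given in Appendix~\ref{app:switch}.
By (a), a scalar layer with $\cD_\phi=[0,1]$ is stable for
$-\kappa(K_g)<b\le0$ and unstable for $b<-\kappa(K_g)$.

\section{The least stable memory}
\label{sec:comparison}

\begin{theorem}[Comparison with a matched kernel]
\label{thm:comparison}
For every $n$, every $B\in\R^{n\times n}$ and every Lipschitz $\phi$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item $\Lip\cN_g\le\Lip\cN_{\gamma_1}$ for all $g\in\cM$;
\item $\Lip\cN_{g_{\alpha,\theta}}\le\Lip\cN_{g_{\alpha,1}}$ for all
$0<\alpha<1$ and $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use three facts from \citep[Chapters~5--7]{ssv2012}.
\begin{itemize}[leftmargin=0.7cm,itemsep=1pt]
\item The reciprocal of a nonzero Stieltjes function, such as $\widehat g$
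with $g\in\cM$, is a complete Bernstein function.
\item If $F_1,F_2$ are complete Bernstein functions and $0<w<1$, then so is
$F_1^wF_2^{1-w}$.
\item A Bernstein function $\chi$ with $\chi(0+)=0$ is the exponent of a
subordinator $S$, that is, of a nondecreasing L\'evy process with
$\E e^{-\xi S(r)}=e^{-r\chi(\xi)}$.
\end{itemize}
Write $K=K_g$. Take $\nu=2$ in case (i) and $\nu=2-\alpha$ in case (ii). Then
$\widehat K^{-1/\nu}$ equals, respectively,
\[
(1+\xi)^{1/2}\big(1/\widehat g(\xi)\big)^{1/2}
\qquad\text{or}\qquad
(1+\xi)^{1/\nu}(1+\xi/\theta)^{1-1/\nu}.
\]
Both are complete Bernstein functions with value one at the origin. Hence
$\widehat K=(1+\chi)^{-\nu}$, where $\chi$ is the exponent of a subordinator
$S$. Since $\chi\not\equiv0$, we have $S(r)\to\infty$ almost surely.

Let $0=\zeta_0<\zeta_1<\cdots$ be a random walk with step density
$\gamma_\nu$, independent of $S$. The increments of $S(\zeta_k)$ are
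independent, and each has Laplace transform
$\E e^{-\zeta_1\chi(\xi)}=\widehat K(\xi)$. We may therefore take
$X_k=S(\zeta_k)$ in \eqref{eq:series}.

Fix $t,Q,h$ and condition on $S$. Choose $R$ with $S(R)>t$, and set
\[
\tilde Q(r)=Q\big(t-S(R-r)\big),\qquad
\tilde h(r)=h\big(t-S(R-r)\big),\qquad r\le R.
\]
Then $\tilde Q$ takes values in $\cQ$, $|\tilde h|\le1$, and $\tilde h=0$ at
negative times. The conditioned series is
\[
\sum_{k\ge0}\E_\zeta\big[\tilde Q(R-\zeta_1)\cdots
\tilde Q(R-\zeta_k)\,\tilde h(R-\zeta_k)\big].
\]
This is the value at time $R$ of the solution of \eqref{eq:linear} with data
$(\gamma_\nu,\tilde Q,\tilde h)$, so its norm is at most
$\cL(\gamma_\nu,\cQ)$. Absolute convergence allows us to average over $S$,
which gives
\[
\cL(K,\cQ)\le\cL(\gamma_\nu,\cQ).
\]
Finally $K_{\gamma_1}=\gamma_2$ and $K_{g_{\alpha,1}}=\gamma_{2-\alpha}$, so
Lemma~\ref{lem:switch}(a) completes the proof.
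\end{proof}

\begin{remark}[A finite-dimensional test]
For $K=\gamma_2$, the function $v=y-h$ in \eqref{eq:linear} solves
$v''+2v'+v=Q(t)(v+h)$. Thus one switched system with $2n$ states decides
whether a given network is stable for all completely monotone kernels. These
include heavy-tailed kernels whose critical asymptotics no finite linear
realization reproduces \citep[Theorem~4.1]{herrera2026flno}. No symmetry,
positivity or commutation is required of $B$.
\end{remark}

\section{The exact inhibition window}
\label{sec:window}

Let $s_*=4.1045\ldots$ be the positive solution of
\begin{equation}
\label{eq:sstar}
\int_0^{s}\log(1+x^2)\,dx=s\log(1+s^2)-2s+2\arctan s=2\pi,
\end{equation}
and put $\kappa_*=s_*^2=16.847\ldots$

\begin{theorem}[Exact scalar certificate]
\label{thm:window}
Let $n=1$ and $\cD_\phi=[0,1]$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item If $-\kappa_*<b<1$, then $\sup_{g\in\cM}\Lip\cN_g<\infty$.
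\item If $b\le-\kappa_*$ or $b\ge1$, then $\Lip\cN_{\gamma_1}=\infty$.
\item If $b<-\kappa_*$, then $\Lip\cN_g=\infty$ for all $g\in\cM$
sufficiently close to $\gamma_1$ in $L^1$. For any atom, this includes the
fLNO kernels $(g_{\alpha,\theta}+\beta\gamma_1)/(1+\beta)$ with $\beta$ large.
\item $\kappa_*\le\kappa(K_g)<\infty$ for every $g\in\cM$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $0\le b<1$, the series \eqref{eq:series} gives the bound $1/(1-b)$.
For negative $b$, we first show that all solutions of
\begin{equation}
\label{eq:hill}
w''+d(t)w=0,\qquad 0\le d(t)\le1,
\end{equation}
grow at exponential rate at most $\sigma=1/s_*$. Write
$(w,w')=R(\sin\vartheta,\cos\vartheta)$. Then
\[
\vartheta'=\cos^2\vartheta+d\sin^2\vartheta,\qquad
(\log R)'=(1-d)\sin\vartheta\cos\vartheta .
\]
Let $F(\vartheta)=-\sigma+(\tan\vartheta-\sigma\tan^2\vartheta)_+$, extended
continuously to $\R$. We have
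\[
(\log R)'\le\sigma+F(\vartheta)\vartheta' .
\]
Indeed, both sides are affine in $d$. At $d=1$ the inequality says
$F\ge-\sigma$, and at $d=0$ it says
$F\cos^2\vartheta\ge\sin\vartheta\cos\vartheta-\sigma$. Both hold by the
definition of $F$. Moreover, by \eqref{eq:sstar},
\[
\int_0^\pi F
=-\sigma\pi+\int_0^{s_*}\frac{x-\sigma x^2}{1+x^2}\,dx
=\tfrac12\log(1+s_*^2)-\sigma(s_*+\pi-\arctan s_*)=0 .
\]
So the $\pi$-periodic function $F$ has a bounded primitive, and
$R(t)\le Ce^{\sigma(t-t')}R(t')$ for $t\ge t'$, with $C$ absolute.

Now let $b=-k$ with $0<k<\kappa_*$, and let $Q=-q$ with $0\le q\le k$. For
$K=\gamma_2$, the function $w=e^t(y-h)$ solves $w''+qw=-e^tqh$ with zero
initial data. Rescaling time in \eqref{eq:hill} shows that its propagator
grows at rate at most $\sqrt k/s_*<1$, uniformly in $q$. Variation of
constants gives $\cL(\gamma_2,[-k,0])<\infty$. Lemma~\ref{lem:switch}(a) and
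Theorem~\ref{thm:comparison} give (i).

(ii) If $b\ge1$, apply Lemma~\ref{lem:switch}(b) with $Q=y=1$. If
$b\le-\kappa_*$, start \eqref{eq:hill} at $(w,w')=(0,1)$. Take $d=0$ for time
$s_*$ and then $d=1$ for time $\pi-\arctan s_*$. The final state is
$(0,-\sqrt{1+s_*^2})$, and by \eqref{eq:sstar} the growth rate over this cycle
is exactly $\sigma$. Repeat the cycle in both time directions. Then
$y(t)=e^{-t}w(s_*t)$ is antiperiodic and satisfies $y''+2y'+y=-qy$, where
$q(t)=\kappa_*d(s_*t)$. Being bounded, it satisfies $y=-\gamma_2*(qy)$ on
$\R$. Lemma~\ref{lem:switch}(b) applies.

(iii) Let $u=qy$ for the solution just built. On each interval where
$q=\kappa_*$, the only zero of $y$ is a simple zero at the right endpoint.
Obtain $u_\delta$ by setting $u$ to zero on the final length $\delta$ of every
such interval. This removes $L^1$ mass $O(\delta^2)$ per period, so
$\gamma_2*(u-u_\delta)=O(\delta^2)$ uniformly. If
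$\|g-\gamma_1\|_1\le\delta^2$, it follows that
$-K_g*u_\delta=y+O(\delta^2)$. Where $u_\delta\ne0$ we have $|y|\ge c\delta$
with $c>0$ fixed. Lemma~\ref{lem:switch}(c) gives
$\kappa(K_g)\le\kappa_*+O(\delta)$.

(iv) The lower bound follows from (i). The kernel $K=K_g$ is continuous,
integrable and positive on $(0,\infty)$, with $K(0)=0$. Also
$(e^tK')'=e^tg'\le0$. Hence $K'<0$ on some half-line $[T/2,\infty)$. For
$\tau<T/2$, let $u=(-1)^j/\tau$ on $[jT,jT+\tau]$, $j\in\mathbb Z$, and $u=0$
elsewhere. On $[0,\tau]$, the alternating series estimate gives
\[
-K*u\ \ge\ \min_{|s|\le\tau}\big(K(T+s)-K(2T+s)\big)-\max_{[0,\tau]}K .
\]
This is positive for small $\tau$, and Lemma~\ref{lem:switch}(c) applies.
\end{proof}

\begin{remark}[A trainable parametrization]
If the activation acts on each graph mode separately, the theorem applies mode
by mode, and the kernels may differ between modes. For $m\in(0,1)$, the map
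\[
b_j=(1-m)\Big(\frac{1+\kappa_*}{1+e^{-w_j}}-\kappa_*\Big),\qquad w_j\in\R,
\]
gives a stable layer for all values of the weights, atoms and positive poles.
Its range exhausts the admissible window as $m\downarrow0$.
\end{remark}

\section{Size-independent certificates for networks}
\label{sec:network}

An activation is \emph{firmly nonexpansive} if
$|\phi(p)-\phi(p')|^2\le\langle\phi(p)-\phi(p'),p-p'\rangle$ for all $p,p'$.
This class contains coordinatewise activations with slopes in $[0,1]$, in any
orthonormal basis. It also contains all proximal maps, which cover many
activations in common use \citep{combettes2020}.

\begin{theorem}[Exact spectral window]
\label{thm:network}
Let $0<m<1$, let $\phi$ be firmly nonexpansive, and let $B$ be symmetric with
spectrum in $[-8(1-m),1-m]$. Then
\[
\Lip\cN_g\le19\,m^{-3/2}\qquad\text{for all $n$ and all $g\in\cM$}.
\]
Neither endpoint of $(-8,1)$ can be included. The layer $\cN_{\gamma_1}$ is
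unstable for $n=2$, for $\phi$ the projection onto the unit disc, and for
$B=bI$ with $b\le-8$ or $b\ge1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:comparison} we may assume $K_g=\gamma_2$. For this kernel
the circle criterion can be applied with an exponential weight. Let $h,y,u$
be the differences of the inputs, responses and activations of two solutions,
scaled so that $\|h\|_\infty=1$. Then $y=h+B\gamma_2*u$ and
$|u|^2\le\langle u,y\rangle$. Fix $t$, put $\delta=m/4$, and write
$\|u\|^2=\int_0^te^{-2\delta(t-s)}|u(s)|^2ds$. For real $\omega$,
\[
-\tfrac18(1-\delta)^{-2}\le\Re\,(1-\delta+i\omega)^{-2}\le(1-\delta)^{-2}.
\]
Plancherel's theorem in an eigenbasis of $B$ therefore gives
\[
\|u\|^2\le\|u\|\|h\|+\frac{1-m}{(1-\delta)^2}\|u\|^2
\le\sqrt{2/m}\,\|u\|+(1-m/2)\|u\|^2 .
\]
Thus $\|u\|\le(2/m)^{3/2}$. By Cauchy--Schwarz,
$|y(t)|\le1+8\,[4(1-\delta)^3]^{-1/2}\|u\|\le19m^{-3/2}$.

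For the disc projection, $\cD_\phi$ contains $0$ and $I$. It also contains
every rank-one orthogonal projection, as a limit of Jacobians from outside the
disc. If $b\ge1$, then $I\in B\cD_\phi$, and a constant solution proves
instability. If $b\le-8$, identify $\R^2$ with $\mathbb C$ and take
$y(t)=e^{i\sqrt3t}$. Let $D(t)$ project onto the line through
$e^{-i\pi/3}y(t)$. Then $Dy=\frac12e^{-i\pi/3}y$ and
$\widehat\gamma_2(i\sqrt3)=\frac14e^{-2\pi i/3}$, so $y=\gamma_2*(-8Dy)$.
Since $-8D(t)\in B\cD_\phi$, Lemma~\ref{lem:switch} applies.
\end{proof}

The exponential weight cannot be used directly for a heavy-tailed kernel. The
comparison theorem is what carries the supremum-norm bound to all of $\cM$.

\section{The threshold of a fractional atom}
\label{sec:atom}

By Theorem~\ref{thm:comparison}(ii), the least favorable tempering of an atom
is $\theta=1$, which is $\theta=c_\lambda$ in physical units. Hence
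\[
\kappa_\alpha:=\min_{\theta>0}\kappa(K_{g_{\alpha,\theta}})
=\kappa(\gamma_{2-\alpha}).
\]

\begin{theorem}[Sharp asymptotics]
\label{thm:atom}
As $\eps=1-\alpha\downarrow0$,
\[
\kappa_\alpha=\Big(\frac{\pi e}{2}+o(1)\Big)\,
\frac{\log(1/\eps)}{\eps}\,2^{1/\eps}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:atom}. The upper bound comes from an
explicit train of short pulses of alternating sign, spaced $2\eps$ apart. The
lower bound shows that no measurable switching law does asymptotically better.

For comparison, put $\nu=1+\eps$. With $\omega=\tan\varphi$ we have
$\Re(1+i\omega)^{-\nu}=\cos^\nu\varphi\,\cos\nu\varphi$, whose minimum is at
$\varphi=\pi/(\nu+1)$. The circle criterion therefore certifies inhibition
only up to
\[
\Big(\cos\frac{\pi}{2+\eps}\Big)^{-2-\eps}\sim\frac{16}{\pi^2\eps^2}.
\]

\begin{remark}[The cost of one pole]
In the linear fLNO, a positive rational correction affects the certificate
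only through its mass. After activation its effect is much larger. An atom
with $\alpha$ near one tolerates exponentially strong inhibition. By
Theorem~\ref{thm:window}(iii), one added pole of large residue reduces the
threshold to nearly $\kappa_*$, even after the total mass has been normalized.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

In the scalar and symmetric settings above, the excitatory side of the fLNO
certificate survives activation unchanged. The inhibitory side acquires a
finite boundary, which no analysis of frozen linearizations can detect.

Instability in this paper means that sensitivity to the input has no bound
uniform in time. It need not mean that trajectories diverge. With $\tanh$, for
example, bounded inputs always give bounded responses. The lower bounds on the
Lipschitz constant use time-varying inputs that explore the slopes of $\phi$.
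A restricted input class may allow stronger inhibition.

The network statements assume one kernel and one damping rate for all nodes.
The counterexample at $-8$ uses a vector activation. For coordinatewise
activations on symmetric networks, our results place the best
size-independent inhibition constant in $[8,\kappa_*]$ and do not determine
it. Theorem~\ref{thm:comparison} reduces that question to ordinary
differential equations. Theorem~\ref{thm:atom} is asymptotic and gives no
numerical threshold at a fixed $\alpha$. All results concern continuous time.

\appendix

\section{Proof of Theorem \ref{thm:atom}}
\label{app:atom}

For a fixed $z>0$, set
\[
\ell=\log(1/\eps),\qquad k=z\,2^{1/\eps}\ell/\eps,\qquad
\tau=2\ell/k=(2\eps/z)\,2^{-1/\eps}.
\]
Write $g=\gamma_\eps$, $K=\gamma_{1+\eps}$ and $P(x)=\int_0^xg$. For
$0<\eps<1$, the kernel $g$ is decreasing and
\begin{equation}
\label{eq:gfacts}
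g(s)\le\frac{2\eps}{s},\qquad \int_0^\infty sg(s)\,ds=\eps,\qquad
P(x)=\frac{x^\eps}{\Gamma(1+\eps)}\big(1+O(\eps x)\big)\quad(0<x\le1).
\end{equation}
Also $1/\Gamma(1+\eps)=1+C_{\rm E}\eps+O(\eps^2)$, where $C_{\rm E}$ is
Euler's constant.

\begin{lemma}[Energy of alternating points]
\label{lem:energy}
Let $N$ be even and $0<\varrho<1$. If $t_0>\dots>t_{N-1}$ lie in an interval
of length $L$, then
\[
\cE:=\sum_{i<j}(-1)^{i+j+1}\log(t_i-t_j)
\quad\text{satisfies}\quad
\frac{2\cE}{N}\le\log\frac{2L}{\pi\varrho N}+\frac{C_\varrho}{N},
\]
where $C_\varrho$ depends only on $\varrho$.
\end{lemma}

\begin{proof}
Put $\vartheta_j=\pi\varrho t_j/L$. Hermite's trigonometric partial fraction
expansion reads
\[
\frac{\prod_{j\text{ odd}}\sin(\vartheta-\vartheta_j)}
{\prod_{j\text{ even}}\sin(\vartheta-\vartheta_j)}
=c+\sum_{j\text{ even}}r_j\cot(\vartheta-\vartheta_j),
\]
where $c$ and the residues $r_j$ are real. The formula for $r_j$ contains
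exactly $j$ negative sine factors, so these residues have a common sign.
Letting $\vartheta\to i\infty$ gives $|c-i\sum r_j|=1$. Hence
$\sum_{j\text{ even}}|r_j|\le1$. The reciprocal quotient gives residues $r_j$
for odd $j$ with the same bound. By the arithmetic--geometric mean inequality,
\[
2\sum_{i<j}(-1)^{i+j+1}\log\sin(\vartheta_i-\vartheta_j)
=\sum_j\log|r_j|\le N\log(2/N).
\]
Let $H(x)=\log(\sin x/x)$, which is smooth and even on
$[-\pi\varrho,\pi\varrho]$, with $H(0)=0$. Since
$\sum_{i<j}(-1)^{i+j+1}=N/2$, the left side equals
\[
2\cE+N\log(\pi\varrho/L)-\sum_{i,j}(-1)^{i+j}H(\vartheta_i-\vartheta_j).
\]
The last sum is $-\iint_{J\times J}H''(x-x')\,dx\,dx'$, where
$J=\bigcup_{j\text{ even}}[\vartheta_{j+1},\vartheta_j]$. Its modulus is at
most $C_\varrho:=\pi^2\max_{|x|\le\pi\varrho}|H''(x)|$.
\end{proof}

\subsection*{Upper bound: a destabilizing pulse train}

Fix $z>\pi e/2$. Put $T=2\eps$, $\eta=\eps/\ell$ and
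$\mu=\tau^{-1}\log(1+1/\eta)$, so that $\mu\sim k/2$. Define
\[
u(s)=\mu(1+\eta)e^{-\mu s}\ \text{ on }[0,\tau],\qquad
u=0\ \text{ on }(\tau,T),\qquad u(s+T)=-u(s).
\]
With $U(s)=\int_0^su$, we have $U(\tau)=1$ and $u=\mu(1+\eta-U)$ on
$[0,\tau]$.

On $[0,\tau]$ we have $K\le p_0:=\tau^\eps/\Gamma(1+\eps)$, and $p_0\to1/2$.
For $x\ge\eps$ we have $|K'(x)|\le K(x)\le Ce^{-x/2}$. Replacing each earlier
pulse by a point mass therefore shows that $y=-K*u$ satisfies
\[
y(s)\ge\Sigma-p_0U(s)-O(\tau/\eps)\quad(0\le s\le\tau),\qquad
\Sigma=\sum_{j\ge1}(-1)^{j-1}K(jT).
\]
The function
$\Lambda(a,T)=\sum_{j\ge1}(-1)^{j-1}j^ae^{-jT}=-\operatorname{Li}_{-a}(-e^{-T})$
extends analytically to a neighborhood of $(0,0)$. It satisfies
$\Lambda(0,T)=(1+e^T)^{-1}$ and $\Lambda(a,0)=(1-2^{1+a})\zeta(-a)$, where
$\zeta$ is Riemann's function. From $\zeta(0)=-\frac12$ and
$\zeta'(0)=-\frac12\log2\pi$ we obtain
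\[
\frac{\Sigma}{p_0}=2z^\eps\Lambda(\eps,2\eps)
=z^\eps\Big(1-\eps\log\frac\pi2-\eps+O(\eps^2)\Big)
=1+\eps\log\frac{2z}{\pi e}+O(\eps^2).
\]
The logarithm is positive, while $\eta$ and $\tau/\eps$ are $o(\eps)$. Hence,
for small $\eps$,
\[
y\ge p_0(1+\eta-U)=p_0u/\mu\qquad\text{on }[0,\tau].
\]
By antiperiodicity and Lemma~\ref{lem:switch}(c),
$\kappa(K)\le\mu/p_0\sim k$. Letting $z\downarrow\pi e/2$ proves the upper
bound.

\subsection*{Lower bound: arbitrary switching}

Suppose that $\cL(K,[-k,0])=\infty$ along a sequence $\eps\to0$, with $z$
fixed. It suffices to prove $z\ge\pi e/2$. Fix an even integer $N$ and
$\varrho\in(0,1)$. Implied constants may depend on $z,N,\varrho$, and $\eps$
is taken sufficiently small.

\emph{Step 1: normalization.} In \eqref{eq:linear} write $Q=-q$ and
$V=\gamma_1*(qy)$, and extend $h,y,V$ by zero to negative times. Then
\[
V'+V=qy\ \text{ a.e.},\qquad y=h-g*V,\qquad 0\le q\le k .
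\]
Since the gain is infinite, $|V|$ reaches $\eps^{-2}$ for some admissible
$q,h$. Let $t_0$ be the first such time and divide by $V(t_0)$. On
$(-\infty,t_0]$ we then have
\[
|V|\le1=V(t_0),\qquad |h|\le\eps^2,\qquad |V'|\le2k .
\]
By \eqref{eq:gfacts}, $P(1/k)=\frac12+O(\eps\ell)$ and
$\int_0^{1/k}2ks\,g(s)\,ds\le4\eps$. Therefore, for $t\le t_0$,
\begin{equation}
\label{eq:near}
\int_0^{1/k}g(s)V(t-s)\,ds=\tfrac12V(t)+O(\eps\ell),\qquad
\int_{1/k}^\infty g=\tfrac12+O(\eps\ell).
\end{equation}

\emph{Step 2: reversal times.} We construct $t_0>t_1>\dots>t_N$ such that
$V_j(s)=(-1)^jV(t_j-s)$ and $v_j=V_j(0)$ satisfy
\begin{equation}
\label{eq:induct}
v_j=1-O(\eps\ell),\qquad V_j(s)\le v_j+\varrho s\quad(s\ge0).
\end{equation}
This holds for $j=0$. Note that
\begin{equation}
\label{eq:back}
V_j(s)-V_j'(s)=(-1)^j(qy)(t_j-s)\quad\text{for a.e. }s\ge0 .
\end{equation}
Whenever \eqref{eq:induct} holds, we also have
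\begin{equation}
\label{eq:sign}
I_j:=\int_0^\infty gV_j\le\eps^2 .
\end{equation}
Otherwise, continuity of $g*V$ would give $(-1)^jy<0$ just before $t_j$. Then
\eqref{eq:back} would give $V_j'\ge V_j>\varrho$ for almost every small $s$,
contradicting \eqref{eq:induct}.

Let $T_j$ minimize $V_j(s)+\varrho s$ over $s\ge0$, and call the minimum
$-\beta_j$. Thus $|\beta_j|\le1$ and
\begin{equation}
\label{eq:floor}
V_j(s)\ge-\beta_j-\varrho s\quad(s\ge0).
\end{equation}
Equations \eqref{eq:gfacts}, \eqref{eq:near}, \eqref{eq:sign} and
\eqref{eq:floor} give $\eps^2\ge\frac12(v_j-\beta_j)-O(\eps\ell)$. Hence
$\beta_j=1-O(\eps\ell)$, and in particular $T_j>0$. Set $t_{j+1}=t_j-T_j$.
Then
\begin{equation}
\label{eq:recursion}
v_{j+1}=\beta_j+\varrho T_j\le1 .
\end{equation}
It follows that $v_{j+1}=1-O(\eps\ell)$ and $T_j=O(\eps\ell)$. By
\eqref{eq:floor}, $V_{j+1}(s)=-V_j(T_j+s)\le v_{j+1}+\varrho s$. This
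completes the induction.

\emph{Step 3: each extreme value is approached slowly.} By \eqref{eq:near},
\[
(-1)^jy(t_j-s)\le\tfrac12\big(1-V_j(s)\big)+C\eps\ell,
\]
and the right side is nonnegative. For $Z=v_j-V_j$, equation \eqref{eq:back}
therefore gives $Z'\le\frac k2(Z+C'\eps\ell)$, with $Z(0)=0$. By Gronwall's
inequality, $Z(s)\le C'\eps\ell(e^{ks/2}-1)$. Since
$e^{k\varrho\tau/2}=\eps^{-\varrho}$, convexity of the exponential yields
\begin{equation}
\label{eq:slow}
V_j(s)\ge v_j-C'\eps^{1-\varrho}\ell\,\frac{s}{\varrho\tau}
\qquad(0\le s\le\varrho\tau).
\end{equation}
In particular $V_j>0$ on this interval, so $T_j>\varrho\tau>1/k$.

\emph{Step 4: the reversals are separated.} For $j<N$,
\[
I_j+I_{j+1}=\int_0^{T_j}g(s)V_j(s)\,ds
+\int_0^\infty\big(g(s)-g(s+T_j)\big)V_{j+1}(s)\,ds .
\]
The weights in both integrals lie between $0$ and $g$ and have total mass
$P(T_j)$. Both give mass $\frac12+O(\eps\ell)$ to $[0,1/k]$, because
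$g(T_j)/k\le2\eps$. Estimate as in \eqref{eq:near} on $[0,1/k]$, and use
$|V|\le1$ elsewhere. Each integral is then at least $1-P(T_j)-O(\eps\ell)$.
By \eqref{eq:sign}, $P(T_j)\ge1-O(\eps\ell)$. By \eqref{eq:gfacts}, there is
a constant $C_1\ge1$ such that
\[
T_j\ge d:=\eps^{C_1}\qquad(0\le j<N).
\]

\emph{Step 5: the recent past.} Split $g=(g-g_d)+g_d$, where
$g_d=\min(g,g(d))$. The mass of $g_d$ is $M=dg(d)+1-P(d)=O(\eps\ell)$. The
function $g-g_d$ is nonnegative and supported in $[0,d]$. Let $p$ be its mass
on $[0,\varrho\tau]$. Since $\tau/d\to0$, \eqref{eq:gfacts} gives
\begin{equation}
\label{eq:p}
2p-1=2P(\varrho\tau)-1+o(\eps)
=\eps\Big(\log\frac{2\varrho\eps}{z}+C_{\rm E}\Big)+o(\eps).
\end{equation}
Use \eqref{eq:slow} on $[0,\varrho\tau]$ and \eqref{eq:floor} on
$[\varrho\tau,d]$. Since $g(s)\le2\eps/s$, the terms linear in $s$ contribute
$O(\eps^{2-\varrho}\ell+\eps d)=o(\eps)$. Thus
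\begin{align*}
\int_0^\infty(g-g_d)V_j
&\ge pv_j-(1-M-p)\beta_j-o(\eps)\\
&=2p-1+M+\tfrac12(v_j-\beta_j)-o(\eps).
\end{align*}
The second line holds because $p-\frac12$, $M$, $1-v_j$ and $1-\beta_j$ are
all $O(\eps\ell)$. Put $L=t_0-t_N$. By \eqref{eq:recursion},
$\sum_{j<N}(v_j-\beta_j)=v_0-v_N+\varrho L\ge\varrho L$. Hence
\begin{equation}
\label{eq:recent}
\sum_{j<N}\int_0^\infty(g-g_d)V_j\ge N(2p-1+M)+\tfrac12\varrho L-o(\eps).
\end{equation}

\emph{Step 6: the remote past.} We have
\[
\sum_{j<N}\int_0^\infty g_dV_j=\int_{-\infty}^{t_0}V\Phi\ge-\|\Phi\|_1,
\qquad
\Phi(t)=\sum_{j<N:\ t_j>t}(-1)^jg_d(t_j-t).
\]
Let $j(t)$ be the largest index in the last sum. The terms alternate in sign
and their moduli are nondecreasing in $j$, so
$|\Phi(t)|=(-1)^{j(t)}\Phi(t)$. For $i<N$ and $s>0$,
\[
(-1)^{i+j(t_i-s)}=1+2\sum_{j=i+1}^{N-1}(-1)^{i+j}\mathbf 1_{\{s>t_i-t_j\}} .
\]
Integrate against $g_d(s)$ and sum over $i$. Since all gaps are at least $d$,
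\[
\|\Phi\|_1=NM+2\sum_{i<j<N}(-1)^{i+j}\big(1-P(t_i-t_j)\big).
\]
All these gaps lie in $[d,1]$. Uniformly on that interval, \eqref{eq:gfacts}
gives $1-P(x)=-\eps(\log x+C_{\rm E})+o(\eps)$. Therefore
\begin{equation}
\label{eq:remote}
\|\Phi\|_1=NM+\eps(2\cE+NC_{\rm E})+o(\eps),
\end{equation}
with $\cE$ as in Lemma~\ref{lem:energy}.

\emph{Step 7: conclusion.} Sum \eqref{eq:sign} over $j<N$, insert
\eqref{eq:p}--\eqref{eq:remote}, and divide by $N\eps$. The terms containing
$M$ and $C_{\rm E}$ cancel, leaving
\[
\log\frac{2\varrho\eps}{z}+\frac{\varrho L}{2N\eps}-\frac{2\cE}{N}\le o(1).
\]
Put $X=\varrho L/(2N\eps)$. Lemma~\ref{lem:energy} gives
\[
\log\frac{\pi\varrho^3}{2z}+X-\log X\le\frac{C_\varrho}{N}+o(1).
\]
Now $X-\log X\ge1$. Let $\eps\to0$ along the sequence, then $N\to\infty$, and
then $\varrho\uparrow1$. We obtain $z\ge\pi e/2$, as required. \qed

\section{Proof of Lemma \ref{lem:switch}}
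\label{app:switch}

(a) For any $p,p'$ there is $D\in\cD_\phi$ with $\phi(p)-\phi(p')=D(p-p')$.
To see this, mollify $\phi$, integrate its Jacobian along the segment, and use
compactness of $\cD_\phi$. The set of such $D$ has closed graph in $(p,p')$,
so it admits a Borel selection. The difference of two solutions of
\eqref{eq:layer} therefore solves \eqref{eq:linear} with $Q(t)\in B\cD_\phi$.
This proves $\Lip\cN_g\le\cL(K_g,B\cD_\phi)$.

For the converse, fix $t,Q,h$ and the corresponding solution $y$ of
\eqref{eq:linear}. The $k$th term of \eqref{eq:series} integrates
$Q(s_1)\cdots Q(s_k)h(s_k)$ against an $L^1$ function on $[0,t]^k$. Hence
$y(t)$ is continuous under bounded weak-$*$ convergence of $Q$. By rapid
switching, step functions with values $B\phi'(p)$ are weak-$*$ dense among
measurable functions with values in $B\cD_\phi$. At the cost of an arbitrarily
small change in $y(t)$, we may thus assume that $Q(s)=B\phi'(p(s))$, where $p$
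is a step function whose values are points of differentiability. By dominated
convergence we may also take $h$ Lipschitz, keeping $|h|\le1$ and the value
$h(t)$.

Choose a bounded Lipschitz function $p_j$ that agrees with $p$ on $[0,t]$
outside a set of measure at most $1/j$. The input $h_j=p_j-K_g*B\phi(p_j)$ is
bounded and Lipschitz, and $\cN_gh_j=p_j$. The difference quotient
\[
w=\delta^{-1}\big(\cN_g(h_j+\delta h)-p_j\big)
\]
satisfies $|w(t)|\le\Lip\cN_g$. By the first paragraph and
\eqref{eq:series}, it is bounded on $[0,t]$ uniformly in $j$ and $\delta$. It
solves $w=h+K_g*(Qw+r)$, where the remainder $r$ is uniformly bounded and
tends to zero uniformly off the exceptional set as $\delta\to0$. Let
$\delta\to0$ and then $j\to\infty$. Then $K_g*r\to0$ uniformly on $[0,t]$, so
$w(t)\to y(t)$. Hence $|y(t)|\le\Lip\cN_g$.

(b) Translate time so that $y(0)\ne0$, and let
$\psi_R(t)=\min\{1,(1+t/R)_+\}$. The function $\psi_Ry$ solves
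\eqref{eq:linear}, started at time $-R$, with input
\[
h_R(t)=\int_0^\infty K(s)\big(\psi_R(t)-\psi_R(t-s)\big)(Qy)(t-s)\,ds .
\]
We have $\sup|h_R|\le C\int_0^\infty K(s)\min(1,s/R)\,ds\to0$ as
$R\to\infty$, while $(\psi_Ry)(0)=y(0)$. So the gain is infinite.

(c) Apply (b) with $Q=-u/y$ where $u\ne0$, and $Q=0$ elsewhere. \qed

\begin{thebibliography}{99}
\itemsep1pt

\bibitem[Bernard(2009)]{bernard2009}
S.~Bernard.
Distributed delays stabilize negative feedback loops.
arXiv:0910.4520, 2009.

\bibitem[Br\'emaud and Massouli\'e(1996)]{bremaud1996}
P.~Br\'emaud and L.~Massouli\'e.
Stability of nonlinear Hawkes processes.
\emph{Ann. Probab.}, 24(3):1563--1588, 1996.

\bibitem[Centorrino et~al.(2023)]{centorrino2023}
V.~Centorrino, A.~Gokhale, A.~Davydov, G.~Russo, and F.~Bullo.
Euclidean contractivity of neural networks with symmetric weights.
arXiv:2302.13452, 2023.

\bibitem[Combettes and Pesquet(2020)]{combettes2020}
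P.~L. Combettes and J.-C. Pesquet.
Deep neural network structures solving variational inequalities.
\emph{Set-Valued Var. Anal.}, 28:491--518, 2020.

\bibitem[Herrera-Mar\'in(2026a)]{herrera2026flno}
M.~Herrera-Mar\'in.
Fractional Laplace neural operators: exact architectures, an expressivity
frontier at criticality, and certified stability for memory-driven network
dynamics.
arXiv:2610.00515, 2026.

\bibitem[Herrera-Mar\'in(2026b)]{herrera2026switch}
M.~Herrera-Mar\'in.
Regime-switching Volterra operators: modal stability and quenched
amplification.
arXiv:2606.23558, 2026.

\bibitem[Kolokoltsov(2017)]{kolokoltsov2017}
V.~N. Kolokoltsov.
Chronological operator-valued Feynman--Kac formulae for generalized fractional
evolutions.
arXiv:1705.08157, 2017.

\bibitem[Krisztin(1991)]{krisztin1991}
T.~Krisztin.
On stability properties for one-dimensional functional differential equations.
\emph{Funkcial. Ekvac.}, 34:241--256, 1991.

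\bibitem[Margaliot and Langholz(2003)]{margaliot2003}
M.~Margaliot and G.~Langholz.
Necessary and sufficient conditions for absolute stability: the case of
second-order systems.
\emph{IEEE Trans. Circuits Syst. I}, 50(2):227--234, 2003.

\bibitem[Rump(2001)]{rump2001}
S.~M. Rump.
Conservatism of the circle criterion: solution of a problem posed by
A.~Megretski.
\emph{IEEE Trans. Automat. Control}, 46(10):1605--1608, 2001.

\bibitem[Sandberg(1964)]{sandberg1964}
I.~W. Sandberg.
A frequency-domain condition for the stability of feedback systems containing
a single time-varying nonlinear element.
\emph{Bell Syst. Tech. J.}, 43:1601--1608, 1964.

\bibitem[Schilling et~al.(2012)]{ssv2012}
R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions: Theory and Applications}.
2nd edition, De Gruyter, 2012.

\bibitem[Sontag(2006)]{sontag2006}
E.~D. Sontag.
Passivity gains and the ``secant condition'' for stability.
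\emph{Systems Control Lett.}, 55(3):177--183, 2006.

\bibitem[Yorke(1970)]{yorke1970}
J.~A. Yorke.
Asymptotic stability for one dimensional differential-delay equations.
\emph{J. Differential Equations}, 7:189--202, 1970.

\bibitem[Zames(1966)]{zames1966}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems,
Parts I and II.
\emph{IEEE Trans. Automat. Control}, 11:228--238 and 465--476, 1966.

\end{thebibliography}
\end{document}
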